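# The Exact Order Barrier for Linear Discretizations of Pointwise Bound Constraints in the Uniform Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Numerical methods for obstacle problems and optimal control usually replace a pointwise bound by finitely many linear inequalities. Bounds on B-spline coefficients are in general only second-order accurate. We determine the best possible order over all linear discretizations, allowing any basis and any auxiliary variables. For the nonnegative functions in the unit ball of $W^{r,\infty}([0,1]^d)$, with $r\ge4$ an integer, the smallest uniform error attainable with $N$ inequalities is $N^{-\min\{r,r_d\}/d+o(1)}$. Here $r_1=\infty$, $r_d=4d/(d-1)$ for $2\le d\le5$, and $r_d=2d/(d-3)$ for $d\ge5$. Thus the unconstrained exponent survives exactly up to order eight in the plane and order six in space. Below the threshold, the loss is at most logarithmic. The construction also gives feasible, Mosco convergent discretizations of constant bilateral bounds in periodic spline wavelet spaces, with the full Jackson rate.

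Keywords: Bound Constraints, Wavelets, Saturation, Extended Formulations, Nonnegative Rank
AMS MSC: 41A29, 41A46, 49J53, 65K15, 65T60, 90C05

## 1 Introduction

Spline and wavelet spaces of dimension $N$ approximate a function with $r$ bounded derivatives on $\Omega=[0,1]^d$ to accuracy $N^{-r/d}$, however large $r$ is. It is much harder to obtain such rates under a pointwise constraint such as $v\ge0$. Adding a small constant makes a good approximation feasible, so accurate feasible splines exist. The difficulty is to describe enough of them by a short list of linear inequalities.

Dahlke and Surowiec [8] impose the bounds on the coefficients of nonnegative scaling functions and prove Mosco convergence for Haar and piecewise linear generators. Their rates have order at most two. Smoother generators do not remove this limit: de Boor and Daniel [5] showed that splines with nonnegative B-spline coefficients may give only second order. Positive linear operators have the same defect [13]. For high-order finite elements, bounds on Bernstein coefficients are studied in [1, 11], where the approximation power of the resulting sets is a central question.

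Coefficient bounds are only one possibility, however. One could combine inequalities from many scales, use redundant or nonlocal generators, or introduce auxiliary variables. We ask for the best that any such scheme can do. Put

$$\kappa=\kappa_d:=\max\Big\{\frac{d-1}2,\;d-3\Big\},\qquad r_d:=\frac{2d}{\kappa_d},\qquad r_1:=\infty .$$

Our main result, Theorem 12, states that for every integer $r\ge4$ the best uniform error with $N$ inequalities is

$$N^{-\min\{r,\,r_d\}/d+o(1)}. \tag{1.1}$$

| $d$ | 1 | 2 | 3 | 4 | 5 | $\ge 6$ |
|---|---|---|---|---|---|---|
| highest order $r_d$ | $\infty$ | $8$ | $6$ | $16/3$ | $5$ | $2d/(d-3)$ |
| limiting rate | none | $N^{-4}$ | $N^{-2}$ | $N^{-4/3}$ | $N^{-1}$ | $N^{-2/(d-3)}$ |

Auxiliary variables are known to be powerful. Ben-Tal and Nemirovski [3] approximate a disc to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ inequalities. The small formulations of cyclic polytopes in [4] extend this phenomenon to univariate polynomials, so the absence of a barrier for $d=1$ is to be expected. The lower bounds for polyhedral approximation in [6, 9] concern growing dimension, whereas here the dimension is fixed and $\varepsilon\to0$.

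The proof has three parts. The lower bound comes from squares of affine functions. It combines the factorization principle of Yannakakis [18] with an incidence estimate related to the high–low method, see [7]. Next, we represent squared distances to smooth graphs by letting distant regions share the same generators. Sharing of this kind, followed by subtraction of the unwanted copies, was used for polytopes by Shitov [17] and by Kwan, Sauermann and Zhao [12]. We make it recursive and choose the regions by a digit construction. Finally, we treat arbitrary zero sets. The local splitting of Fefferman and Phong [10] handles quadratic zeros, but subdivision around the remaining zeros gives only fourth order. To reach the optimal orders for $d\le5$, we use an induction on the order of vanishing.

Section 2 contains the definitions and two elementary lemmas. Section 3 proves the barrier, and Section 4 constructs discretizations that attain it. Section 5 returns to the setting of [8].

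## 2 Notation and Preliminary Results

We write $m=d-1$ and $z=(x,y)\in\mathbb R^m\times\mathbb R$. The uniform norm is denoted by $\|\cdot\|$. Dyadic cubes are half-open, and an $h$-cube is a dyadic cube of side $h$. Constants in $\lesssim$, $\eqsim$ and $O(\cdot)$ never depend on the accuracy or on the individual member of a class of functions.

### 2.1 Linear Discretizations

**Definition 1.** A *linear discretization of size $N$* is a set $P=T(\Pi)$. Here $\Pi$ is a nonempty polyhedron of any finite dimension, given by linear equations and $N$ affine inequalities $s_1,\dots,s_N\ge0$, and $T$ is an affine map into the bounded functions on $\Omega$. Its *error* on a class $U$ of nonnegative functions is

$$\max\Big\{\sup_{u\in U}\inf_{v\in P}\|u-v\|,\ \sup_{v\in P}\|\min(v,0)\|\Big\}.$$

We denote by $E_N(U)$ the infimum of the errors of all discretizations of size at most $N$.

The two terms are quantitative counterparts of the two conditions in Mosco convergence. Both inner and outer approximations are allowed. Our main class is

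$$U^r:=\{u\in W^{r,\infty}(\Omega)\mid u\ge0,\ \|u\|_{W^{r,\infty}}\le1\}.$$

**Lemma 2.** If $P$ has size $N$ and error less than $\varepsilon$ on $U$, there are functions $a_0,\dots,a_N\ge0$ on $\Omega$ and $b_0,\dots,b_N\ge0$ on $U$ with

$$u(z)\le\sum_{k=0}^Na_k(z)b_k(u)\le u(z)+2\varepsilon. \tag{2.1}$$

In particular, $E_N(U^r)\gtrsim N^{-r/d}$.

*Proof.* For each $z$, the affine function $\pi\mapsto(T\pi)(z)+\varepsilon$ is nonnegative on $\Pi$. By Farkas' lemma it equals $a_0(z)+\sum_ka_k(z)s_k(\pi)$ on $\Pi$, with $a_k(z)\ge0$. Choose $\pi_u\in\Pi$ with $\|T\pi_u-u\|\le\varepsilon$, and set $b_0=1$ and $b_k(u)=s_k(\pi_u)$.

For the last claim, take $N+2$ disjoint nonnegative bumps of height $H\eqsim N^{-r/d}$, all of whose partial sums lie in $U^r$. Some nontrivial combination of the evaluations at their peaks annihilates $a_0,\dots,a_N$. We may assume that its positive coefficients carry at least half of its total variation. Applying it to (2.1) for the sum of the corresponding bumps gives $H/2\le2\varepsilon$. □

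### 2.2 Nonnegative Generators

For a family $\mathcal F$ of functions on a set, let $\operatorname{rk}_+\mathcal F$ be the least number of bounded nonnegative functions whose convex cone contains $\mathcal F$. Such a cone is a linear discretization of size $\operatorname{rk}_+\mathcal F$, and all its elements are nonnegative. The number $\operatorname{rk}_+$ is subadditive under unions, sums and partitions of the domain. It is submultiplicative under products.

**Lemma 3.** Let $X\subset\mathbb R^d$ be bounded. The polynomials of degree at most $k$ with $0<\sup_Xv\le\Lambda\inf_Xv$ form a family on $X$ with $\operatorname{rk}_+\le C(d,k,\Lambda)$.

*Proof.* Let $e_1,\dots,e_D$ be an Auerbach basis of the space of restrictions to $X$. Thus $\|e_l\|=1$, and the coordinate functionals have norm one. Normalize so that $1\le v\le\Lambda$. The set of such $v$ contains a $1/D$-net $\{v_i\}$ with at most $(1+2\Lambda D)^D$ elements. Each $v$ equals some $v_i+\sum c_le_l$ with $\sum|c_l|\le1$. It is therefore a convex combination of the nonnegative functions $v_i\pm e_l$. □

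## 3 The Order Barrier

In this section $d\ge2$. For a point $z=(x,y)$ and a hyperplane $\zeta=(\alpha,\beta)$, put

$$t(z,\zeta):=y-\alpha\cdot x-\beta .$$

### 3.1 An Incidence Estimate

For bounded measurable sets $A,B\subset[0,1)^m\times\mathbb R$, define

$$I_\delta(A,B):=\delta^{-1}\big|\{(z,\zeta)\in A\times B:\ |t(z,\zeta)|\le\delta\}\big| .$$

The next lemma bounds this density by the density at a finer scale and a small remainder.

**Lemma 4.** Let $C_0=8(m+1)$, let $\sigma=2^{-J}$ with $J\ge1$, and let $\delta\ge C_0\sigma$. Then

$$I_\delta(A,B)\lesssim J\Big(I_{C_0\sigma}(A,B)+\delta^m\sigma^{-m/2}|A|^{1/2}|B|^{1/2}\Big).$$

*Proof.* After splitting each set in two, we may assume that $\lfloor y/\delta\rfloor$ has constant parity on $A$ and $\lfloor\beta/\delta\rfloor$ has constant parity on $B$. Put $\sigma'=(m+1)\sigma$. For a dyadic cube $X\subset[0,1)^m$, let $A_X=A\cap(X\times\mathbb R)$ and

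$$f_X(\zeta;\tau):=(2\tau)^{-1}|\{z\in A_X:\ |t(z,\zeta)|\le\tau\}| .$$

Call $(X,\zeta)$ *porous* if

$$f_X(\alpha,\beta+s;\sigma')\le c_0f_X(\zeta;8\delta)$$

on a set of $s\in[-8\delta,8\delta]$ of measure at least $\delta/4$. The small constant $c_0=c_0(m)$ is fixed below. For a dyadic cube $W$ of slopes, define $B_W$ and porosity of $(W,z)$ in the same way, shifting $y$ instead of $\beta$. By the parity assumption, every cube of side $\sigma$ gives a porous pair.

Given $(z,\zeta)$, let $X_i\ni x$ and $W_j\ni\alpha$ have sides $2^{-i}$ and $2^{-j}$. The sequence

$$(X_J,\zeta),\ (W_1,z),\ (X_{J-1},\zeta),\ (W_2,z),\ \dots,\ (X_1,\zeta),\ (W_J,z)$$

has even length and porous ends. Hence two consecutive terms have the same type. It suffices to fix $i,j$ with $i+j\in\{J,J+1\}$ and to estimate the contribution of the pairs for which $(X_i,\zeta)$ and $(W_j,z)$ have the same type.

For cubes $X,W$ of these sizes, with corners $x_X,\alpha_W$, set

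$$\phi(z)=y-\alpha_W\cdot x,\qquad\psi(\zeta)=\beta+(\alpha-\alpha_W)\cdot x_X .$$

Then $|t-(\phi-\psi)|\le m\sigma$ whenever $x\in X$ and $\alpha\in W$. Let $\mu,\nu$ be the images of Lebesgue measure on $A_X,B_W$ under $\phi,\psi$. Put $K_n=[n\delta,(n+1)\delta)$, and let $K_n^*$ be the concentric interval of length $5\delta$. The pairs with $|t|\le\delta$ and $\phi\in K_n$ contribute at most

$$\delta^{-1}\mu(K_n^*)\nu(K_n^*). \tag{3.1}$$

For every triple $(X,W,n)$ containing such a pair with equal types, fix one, say $(z,\zeta)$. With $F=f_X(\zeta;8\delta)$, we have $\mu(K_n^*)\le16\delta F$.

*Neither is porous.* For all $s\in K_n$ outside a set of measure $\delta/4$,

$$\mu([s-2\sigma',s+2\sigma'])\gtrsim(\sigma/\delta)\,\mu(K_n^*),$$

and likewise for $\nu$. Thus (3.1) is at most a constant times

$$\sigma^{-2}\int_{K_n}\mu([s-2\sigma',s+2\sigma'])\,\nu([s-2\sigma',s+2\sigma'])\,ds .$$

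Only pairs with $|t|\le5\sigma'$ enter this integral. Summation over $X,W,n$ gives $O(I_{C_0\sigma}(A,B))$.

*Both are porous.* For $\alpha'\in W$, choose $\beta'$ with $\psi(\alpha',\beta')=\psi(\zeta)$, and put $G(s)=f_X(\alpha',\beta'+s;\sigma)$. On $A_X$, the values of $t$ for these two hyperplanes differ by at most $m\sigma$. Hence $G\le(m+1)c_0F$ on a set $E\subset S:=[-9\delta,9\delta]$ of measure at least $\delta/4$, while $\int_SG\ge16\delta F$.

Polynomials $p$ of degree less than $m$ satisfy $\|p\|_{L^1(S)}\lesssim\|p\|_{L^1(E)}$ by the Remez inequality. So $\delta F\lesssim\|G-p\|_{L^1(S)}+c_0\delta F$. For small $c_0$, this yields

$$\mu(K_n^*)^2\lesssim\delta\inf_p\|G-p\|_{L^2(S)}^2 .$$

For fixed $X$ and $\alpha'$, the windows $\beta'+S$ have bounded overlap in $n$. Split $f_X(\alpha',\cdot\,;\sigma)$ at frequency $1/\delta$. Approximate the high part by zero, and apply the Poincaré inequality of order $m$ to the low part on each window. Since $\min(1,|\delta\xi|^{2m})\le|\delta\xi|^m$, the Fourier slice identity gives

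$$\sum_n\mu(K_n^*)^2\lesssim\delta^{m+1}\int_{\mathbb R}|\xi|^m\big|\widehat{1_{A_X}}(-\xi\alpha',\xi)\big|^2d\xi ,$$

where the sum runs over the porous triples. Integrate over $\alpha'\in W$, sum over $W$ and $X$, and use Plancherel's theorem. The result is

$$\sum\mu(K_n^*)^2\lesssim2^{jm}\delta^{m+1}|A| .$$

Symmetrically, $\sum\nu(K_n^*)^2\lesssim2^{im}\delta^{m+1}|B|$. The Cauchy–Schwarz inequality now bounds the sum of (3.1) by the stated remainder. □

### 3.2 The Lower Bound

**Theorem 5.** Let $d\ge2$ and $\mathcal Q=\{t(\cdot,\zeta)^2\mid\zeta\in[0,1]^d\}$. There is $C=C(d)$ such that, for $N\ge2$,

$$E_N(\mathcal Q)\gtrsim N^{-2/\kappa}(\log N)^{-C}.$$

*Proof.* Suppose that $E_N(\mathcal Q)<\varepsilon$ with $\varepsilon$ small. Apply Lemma 2 and round $z$ and $\zeta$ to a fine grid. We obtain nonnegative step functions on $[0,1)^d$ with

$$M(z,\zeta):=\sum_{k=0}^Na_k(z)b_k(\zeta),\qquad|M-t^2|\le3\varepsilon .$$

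Discard zero terms and normalize $\|a_k\|=1$, so that $\|b_k\|\lesssim1$. Choose $\sigma=2^{-J}\eqsim\varepsilon^{1/2}$ and $\delta=J\sigma$. For $R=(k,i,j)$, put

$$A_R=\{2^{-i-1}<a_k\le2^{-i}\},\qquad B_R=\{2^{-j-1}<b_k\le2^{-j}\},\qquad w_R=2^{-i-j}.$$

Keep only the nonempty products $A_R\times B_R$ with $w_R\le8\delta^2$. Since $i$ and $j$ are bounded below,

$$\sum_Rw_R\lesssim NJ\delta^2,\qquad\sum_Rw_R1_{A_R\times B_R}\le4M. \tag{3.2}$$

The set $\{\delta/2\le t\le\delta\}$ has measure $\gtrsim\delta$, and $\delta^2/8\le M\le2\delta^2$ on it. There, every nonzero term of $M$ belongs to a product that we kept. Lemma 4 and (3.2) give

$$\delta^2\lesssim\sum_Rw_RI_\delta(A_R,B_R)\lesssim J\sigma^2+J^{m+1}\sigma^{m/2}\sum_Rw_R|A_R|^{1/2}|B_R|^{1/2}.$$

The term $J\sigma^2=\delta^2/J$ can be absorbed. The last sum is $O(NJ\delta^2)$. It is also $O((NJ)^{1/2}\delta)$, by Cauchy–Schwarz and $\sum w_R|A_R||B_R|\lesssim1$. Therefore

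$$N\gtrsim J^{-2m-3}\max\{\sigma^{-m/2},\sigma^{2-m}\}=J^{-2m-3}\sigma^{-\kappa},$$

which proves the assertion. □

**Remark 6.** A barrier persists if both errors are measured in $L^p$, $1\le p<\infty$, on a ball of nonnegative quadratics. Convolution with a nonnegative even mollifier of width $\lambda$ turns an $L^p$-error $\varepsilon$ into a uniform error $O(\lambda^2+\lambda^{-d/p}\varepsilon)$ on a smaller cube. Theorem 5 then gives $\varepsilon\ge N^{-(2+d/p)/\kappa-o(1)}$. We do not claim that this exponent is sharp.

## 4 Discretizations of Optimal Order

### 4.1 A Coloring Lemma

An integer triple $(\nu,a,c)$ will describe a small piece of a hyperplane with position $\nu$, slope $a$ and height $c$. Pieces of the same color will share generators, so each must stay away from the hyperplanes of the others. The use of digits and convexity below is in the tradition of Behrend [2] and Ruzsa [15]. A related separation question for points and lines is the minimal distance problem [7, 14]. Here we need a separation that grows quadratically.

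**Lemma 7.** Let $q\ge0$ be an integer and $\eta>0$. The triples $(\nu,a,c)\in\mathbb Z^q\times\mathbb Z^q\times\mathbb Z$ with $|\nu|_\infty,|a|_\infty\le n$ can be colored with $O(n^{q+\eta})$ colors so that any two triples of the same color satisfy

$$|\tau|\gtrsim|\tilde\nu-\nu|^2+|\tilde a-a|^2,\qquad\text{where }\ \tau:=\tilde c-c-a\cdot(\tilde\nu-\nu). \tag{4.1}$$

The constants depend only on $q$ and $\eta$.

*Proof.* The case $q=0$ is trivial. We choose large integers $S$, $D_0$ and $b$, in this order, and put $K=b^{S+3}$. Translations of $\nu$ and the shears $(\nu,a,c)\mapsto(\nu,a+a_0,c+a_0\cdot\nu)$ preserve $\tau$. We may thus assume that all entries of $\nu$ and $a$ lie in $[0,K^L)$, with $K^L\lesssim n$. Expand

$$\nu=\sum_{i=0}^{L-1}\sum_{s=0}^{S+2}K^ib^s\nu_{i,s},\qquad\nu_{i,s}\in\{0,\dots,b-1\}^q,$$

and likewise $a$. Digits with other indices $i$ are zero. The color records all digits of $\nu$ and $a$ with $s>S$. Each remaining digit is given the *level* $i+s$.

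Fix a level $l\in\{0,\dots,L+S\}$. Write $\nu=\nu^\sharp+\nu^\flat$, where $\nu^\flat$ consists of the digits with $s\le S$ and $i+s\le l$. Then $\nu^\flat=\sum_{i\le l}K^i\nu_i^\flat$, and the entries of $\nu_i^\flat$ lie in $[0,b^{l-i+1})$. Split $a$ in the same way, and define

$$u=(b^{-s}\nu^\flat_{l-s})_{s=0}^S,\qquad v=(b^{s-S}a^\flat_{l-S+s})_{s=0}^S,\qquad H=K^{2l-S}b^S .$$

The vectors $u,v$ lie in $[0,b)^{q(S+1)}$, and $\lfloor u\rfloor,\lfloor v\rfloor$ list the digits of level $l$. For every $l$, the color also records

$$\lambda:=\lfloor u\rfloor+\lfloor v\rfloor,\qquad\lfloor u\rfloor\bmod D_0,\qquad\Big\lfloor\frac{c-a^\sharp\cdot\nu^\flat}H-\lambda\cdot u+\frac{|u|^2}2\Big\rfloor\bmod b^3. \tag{4.2}$$

The number of colors is at most

$$\big(K^qb^{2q+3}(2D_0)^{q(S+1)}\big)^{L+S+1}.$$

This is $O(n^{q+\eta})$ if $\eta(S+3)\ge2q+4$ and $b\ge(2D_0)^{q(S+1)}$.

Take two triples of the same color with $(\nu,a)\ne(\tilde\nu,\tilde a)$. Let $l$ be the highest level at which their digits differ. Their $\sharp$-parts agree, so

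$$\tau=(\tilde c-a^\sharp\cdot\tilde\nu^\flat)-(c-a^\sharp\cdot\nu^\flat)-\sum_{i,i'\le l}K^{i+i'}a^\flat_{i'}\cdot(\tilde\nu^\flat_i-\nu_i^\flat).$$

The terms of the double sum fall into three groups.

- Those with $i+i'>2l-S$ are integer multiples of $K^{2l-S+1}=b^3H$.
- Those with $i+i'=2l-S$ add up to $Hv\cdot(\tilde u-u)$.
- For $j\ge1$, at most $S+j+1$ terms have $i+i'=2l-S-j$. Each has modulus at most $qHb^2(b/K)^j$, so their total over all $j$ is $O(H)$.

Using the last entry of (4.2), we obtain

$$\frac\tau H\equiv-\frac12|\tilde u-u|^2+(\lambda-u-v)\cdot(\tilde u-u)+O(1)\pmod{b^3}, \tag{4.3}$$

where the constant depends only on $q$ and $S$. Also $|\lambda-u-v|_\infty\le2$.

Since $\lambda$ is common to both triples, $\lfloor\tilde u\rfloor\ne\lfloor u\rfloor$. Hence $D_0-1\le|\tilde u-u|\le b\sqrt{q(S+1)}$. For large $D_0$ and then large $b$, the right side of (4.3) lies in $[-b^3/2,-1]$. Consequently $|\tau|\ge H\gtrsim K^{2l}$, while $|\tilde\nu-\nu|+|\tilde a-a|\lesssim K^l$. □

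### 4.2 Squared Distances to Graphs

Let $Q_0=[0,1)^d$.

**Proposition 8.** Let $\kappa'>\kappa$, $k\ge1$ and $B\ge m+2$. There is a power of two $n$ with the following property. For dyadic $h\le1$, let $\mathcal G(h)$ consist of the functions $g\in W^{2,\infty}([0,1]^m)$ that are polynomials of degree at most $k$ on each $h$-cube and satisfy

$$|g(0)|\le B,\qquad|\nabla g(0)|_\infty\le B,\qquad\|D^2g\|\le n^{-2}.$$

Then, on $Q_0$ and for $0<\delta\le h^2$,

$$\operatorname{rk}_+\{(y-g(x))^2+\delta^2\mid g\in\mathcal G(h)\}\lesssim\delta^{-\kappa'}.$$

*Proof.* Constants are independent of $n$ unless written $C_n$.

*Plates.* Consider integer triples $P=(\nu,a,c)$ with $\nu\in\{0,\dots,n-1\}^m$ and $|a|_\infty\le Bn+1$. Define

$$F_P(x,y)=(\xi,\upsilon),\qquad\xi=nx-\nu,\qquad\upsilon=n^2y-a\cdot\xi-c .$$

We identify $P$ with the *plate* $F_P^{-1}(Q_0)$. Setting $g_P(\xi)=n^2g(x)-a\cdot\xi-c$, we have

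$$T:=n^2(y-g(x))=\upsilon-g_P(\xi).$$

Let $a(g)$ be an integer vector nearest to $n\nabla g(0)$. The plates of slope $a(g)$ partition $[0,1)^m\times\mathbb R$, and for large $n$ they satisfy $|\nabla g_P|_\infty\le1$. Call such a plate *selected* if $|g_P(0)|\le B$. For a selected plate, $g_P\in\mathcal G(\min\{1,nh\})$ and

$$(\upsilon-g_P(\xi))^2+1\le A:=(B+m+1)^2+1\quad\text{on }Q_0. \tag{4.4}$$

Outside the selected plates, $|T|\ge1$.

*Colors.* Put $q=\min\{m,4\}$ and $\eta=\kappa'-\kappa$. Apply Lemma 7 to $c$ and the first $q$ entries of $\nu$ and $a$. In addition, record the other entries of $\nu$ and $a$, and record $(\nu,a,c)$ modulo a large fixed integer $D$. Since $2m-q=2\kappa$, there are $O(n^{2\kappa+\eta})$ colors.

Let $P\ne\tilde P$ have the same color. Define $\tau$ by (4.1), and put $\rho=|\tilde\nu-\nu|+|\tilde a-a|$. Then $\tau$ is a nonzero multiple of $D$, and either $\rho=0$ or $\rho\ge D$. With constants independent of $D$,

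$$|\tau|\gtrsim\rho^2,\qquad|\tau|\gtrsim D(1+\rho). \tag{4.5}$$

If the two plates met, we would have $\tilde\nu=\nu$ and $|\tau|\lesssim1+\rho$. So, for large $D$, plates of one color are disjoint.

Now let $P$ be selected and $z\in\tilde P$. With $\xi=nx-\tilde\nu$ and $\theta=n\nabla g(0)-a$, the bound on $D^2g$ gives

$$n^2g(x)=c+(a+\theta)\cdot(\tilde\nu-\nu+\xi)+O(1).$$

Also $n^2y=\tilde c+\tilde a\cdot\xi+O(1)$. Thus $T(z)=\tau+O(1+\rho)$. By (4.5), $|T(z)|\gtrsim D$ and $|T(z)|\gtrsim\rho^2$.

For fixed $z$ and $g$, let $n(z)$ be the number of pairs $(P,\tilde P)$ of this kind. The point determines $\tilde\nu$. There are $O((1+|T|^{1/2}/D)^q)$ choices of $\nu$, then at most $2B+1$ choices of $c$, and then at most one choice of $\tilde P$. Since $q\le4$, and $|T|\gtrsim D$ whenever $n(z)>0$, we get $n(z)\lesssim T^2/D^2$. Fix $D$ so large that

$$n(z)\le T(z)^2/(2A). \tag{4.6}$$

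*Recursion.* Let $\Phi(\delta)$ be the largest value, over $h\ge\delta^{1/2}$, of the nonnegative rank in the statement. For $\delta>n^{-2}$, Lemma 3 gives $\Phi(\delta)\le C_n$. For $\delta\le n^{-2}$, put $f_P=(\upsilon-g_P(\xi))^2+(n^2\delta)^2$ and write

$$(y-g)^2+\delta^2=n^{-4}\sum_{P\text{ selected}}\ \sum_{\tilde P\text{ of the color of }P}1_{\tilde P}\,f_P\circ F_{\tilde P}\;+\;R. \tag{4.7}$$

All possible $f_P$ lie in one cone with at most $\Phi(n^2\delta)$ generators $\varphi$. The double sum therefore lies in the cone of the functions $\sum_{\tilde P}1_{\tilde P}\,\varphi\circ F_{\tilde P}$, one for each color and each $\varphi$.

On a selected plate, (4.4) and (4.6) give $n(z)=0$, so $R=0$. Elsewhere in $Q_0$, since $f_P\le A$,

$$\tfrac12\le\tfrac12T^2\le n^4R\le C_n .$$

Partition $Q_0$ by all the finitely many plates that meet it and by the columns over the $\min\{h,1/n\}$-cubes. This partition is independent of $g$ and has at most $C_nh^{-m}$ pieces. On each piece, $R$ is a polynomial of degree at most $2k$. Lemma 3 yields

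$$\Phi(\delta)\le Cn^{2\kappa+\eta}\Phi(n^2\delta)+C_n\delta^{-m/2}.$$

Choose $n$ with $Cn^{2\kappa+\eta}\le\frac12n^{2\kappa'}$. As $m/2\le\kappa$, the claim follows by induction. □

The representation of $f_P$ in (4.7) is exact. Hence $R$ removes the unwanted copies exactly, and errors do not accumulate over the scales.

### 4.3 General Nonnegative Functions

Fix integers $r\ge4$ and $k\ge r-1$, and an exponent $\gamma$ with

$$\gamma\ge d/r,\qquad\gamma>\kappa_d/2. \tag{4.8}$$

For $0<\varepsilon\le1$, let $h=h(\varepsilon)$ be the largest dyadic number with $h^r\le\varepsilon$. For a class $\mathcal K$ of functions, let $\mathcal K[\varepsilon]$ consist of all $p$ that are polynomials of degree at most $k$ on each $h$-cube of $Q_0$ and lie within uniform distance $\varepsilon$ on $Q_0$ of some $u\in\mathcal K$. We call $\mathcal K$ *tame* if, for some constant $C$,

$$\operatorname{rk}_+(\mathcal K[\varepsilon]+C\varepsilon)\lesssim\varepsilon^{-\gamma},\qquad0<\varepsilon\le1 .$$

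We may always increase $C$ by adding the constant generator.

Put $Q^*=[-1,2]^d$. For $0\le\nu<r$ and $M,c>0$, define

$$\begin{aligned}\mathcal K(M)&=\{u\ge0\text{ on }Q^*\mid\|u\|_{W^{r,\infty}(Q^*)}\le M\},\\ \mathcal K_\nu(M,c)&=\{u\in\mathcal K(M)\mid\max\nolimits_{|\beta|\le\nu}|\partial^\beta u(z)|\ge c\text{ for all }z\in Q_0\}.\end{aligned}$$

Thus the functions in $\mathcal K_\nu$ vanish to order at most $\nu$, quantitatively.

Two observations will be used repeatedly. First, for a bounded class of nonnegative functions, Lemma 3 settles all $\varepsilon$ that are bounded away from zero, provided $C\ge2$. Second, let $Q\subset Q_0$ be an $\ell$-cube with corner $z_Q$, and let $0\le j\le r$ and $\ell^{-j}\varepsilon\le1$. The rescaling $p\mapsto\ell^{-j}p(z_Q+\ell\,\cdot)$ replaces $\varepsilon$ by $\ell^{-j}\varepsilon$. It respects the grid condition, because $h(\ell^{-j}\varepsilon)\le h(\varepsilon)/\ell$. In particular, tameness can be checked separately on the cubes of any fixed size.

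Lemmas 9 and 10 and Proposition 11 are proved together by induction on $d$. In dimension zero, Proposition 11 is trivial, since $p+\varepsilon$ is a nonnegative number.

**Lemma 9.** Every class $\mathcal K_3(M,c)$ is tame.

*Proof. Local splitting.* Expand $u(z\pm se)\ge0$ to third order, for unit vectors $e$. If $u(z)$ and $|D^2u(z)|$ are at most $c_1$, the choices $s=c_1^{1/4}$ and $s=c_1^{1/4}/2$ show that $\nabla u(z)$ and $D^3u(z)$ are $O(c_1^{1/4})$. Hence $\max\{u,|D^2u|\}\ge c_1$ on $Q_0$ for some $c_1>0$. The same expansion shows that $u(z)\le c_2$ implies $|\nabla u(z)|\lesssim c_2^{1/2}$ and $D^2u(z)\ge-Cc_2^{1/2}$. For small $c_2$, it then follows that $\partial_i^2u(z)\ge c_1/(2d)$ for some $i$.

Consider a cube $Q$ of small fixed side $\ell$, and assume $h\le\ell$. If $u(z_Q)>c_2$, then $p+2\varepsilon\eqsim1$ on $Q$. Lemma 3 on each $h$-cube gives $O(h^{-d})=O(\varepsilon^{-\gamma})$ generators.

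Otherwise, call the $i$-th coordinate $y$. We include the generators for all $d$ choices of $i$. If $c_2$ is small, $\partial_yu=0$ defines a graph $y=g(x)$ in a box about $z_Q$ whose size depends only on $M$ and $c_1$. In this box,

$$u=w(x,y)\,(y-g(x))^2+v(x),$$

where

$$v(x)=u(x,g(x))\ge0,\qquad w=\int_0^1(1-s)\,\partial_y^2u\big(x,g+s(y-g)\big)\,ds\gtrsim1 .$$

The functions $g$ and $w$ are bounded in $W^{r-1,\infty}$ and $W^{r-2,\infty}$, respectively. Since $\nabla v=(\nabla_xu)(x,g(x))$, the function $v$ is bounded in $W^{r,\infty}$. These bounds do not depend on $\ell$.

Let $\tilde g$ be a tensor-product spline quasi-interpolant of $g$, of order $r-1$ and mesh $h$. The standard estimates [16] give

$$\|g-\tilde g\|\lesssim h^{r-1},\qquad\|\tilde g\|_{W^{2,\infty}}\lesssim1 .$$

*A positive multiscale expansion.* For dyadic $\lambda\in[h,\ell]$, the Taylor polynomials of $w$ of degree $r-3$ on the $\lambda$-cubes have error at most $C_1\lambda^{r-2}$. Subtract $3C_1\lambda^{r-2}$ from them and call the result $w_\lambda$. Then

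$$2C_1\lambda^{r-2}\le w-w_\lambda\le4C_1\lambda^{r-2}. \tag{4.9}$$

Put $\omega_\ell=w_\ell$, and $\omega_\lambda=w_\lambda-w_{2\lambda}$ for $\lambda<\ell$. For small $\ell$ we have $\omega_\ell\eqsim1$. Since $r\ge4$, we also have $\omega_\lambda\eqsim\lambda^{r-2}$ for $\lambda<\ell$. By Lemma 3, each $\omega_\lambda$ needs $O(1)$ generators on each $\lambda$-cube.

Choose $\vartheta>r/2$ and $\kappa'>\kappa$ with $\vartheta\kappa'<r\gamma$. Set $\delta_\lambda=(h/\lambda)^\vartheta$ and

$$F:=\sum_\lambda\omega_\lambda\big((y-\tilde g)^2+\lambda^2\delta_\lambda^2\big)=w_h(y-\tilde g)^2+O(h^r).$$

On a $\lambda$-cube with corner $(x_0,y_0)$, rescaling replaces $\tilde g$ by $g_0(\xi)=(\tilde g(x_0+\lambda\xi)-y_0)/\lambda$. This function has mesh $h/\lambda$, bounded gradient and Hessian $O(\ell)$. Choose $B$ large compared with the gradient bound, then $n$ from Proposition 8, and then $\ell$ so small that $\|D^2g_0\|\le n^{-2}$.

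If $|g_0(0)|\le B$, Proposition 8 applies, because $\delta_\lambda\le(h/\lambda)^2$. It gives $O((\lambda/h)^{\vartheta\kappa'})$ generators for the bracket in $F$. If $|g_0(0)|>B$, the bracket varies by a bounded factor on the cube. Lemma 3 on the columns of width $h$ then gives $O((\lambda/h)^m)$ generators. Put $\mu=\max\{\vartheta\kappa',m\}<r\gamma$. All functions $F$ lie in one cone whose number of generators is at most a constant times

$$\sum_\lambda\lambda^{-d}(\lambda/h)^\mu\le h^{-r\gamma}\sum_\lambda(h/\lambda)^{r\gamma-\mu}\lesssim\varepsilon^{-\gamma}.$$

*The remainder.* Let $\tilde v$ be the piecewise Taylor polynomial of $v$ of degree $r-1$ on the $h$-cubes. For small $\ell$, its error is at most $\varepsilon'=(h/\ell)^r\eqsim\varepsilon$. Rescale the base of $Q$ to the unit cube and apply Proposition 11 in dimension $d-1$. There, (4.8) allows an exponent smaller than $\gamma$, which absorbs the logarithm. Hence the functions $\tilde v+C'\varepsilon'$ need $O(\varepsilon^{-\gamma})$ generators.

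With $t=y-g(x)$, what is left is

$$R:=p+C\varepsilon-F-(\tilde v+C'\varepsilon')=C\varepsilon+(w-w_h)t^2+O(h^{r-1}|t|+h^r).$$

By (4.9) and Young's inequality, $R\eqsim h^{r-2}(t^2+h^2)$ for a large fixed $C$. On each $h$-cube, $t$ varies by $O(h)$ and $R$ is a polynomial of bounded degree. Lemma 3 supplies the last $O(h^{-d})$ generators. □

At a zero of higher order, rescaling gains more accuracy. It then suffices to share generators along a single direction.

**Lemma 10.** Every class $\mathcal K_\nu(M,c)$ with $4\le\nu<r$ is tame.

*Proof.* We use induction on $\nu$, starting from Lemma 9. Finitely many operators $\partial_e^\nu$ with $e\in\mathbb Z^d\setminus\{0\}$ span all derivatives of order $\nu$. The derivatives of $u$ up to order $\nu$ are Lipschitz. After passing to cubes of a small fixed size and decreasing $c$, either $u\in\mathcal K_{\nu-1}(M,c)$ or

$$|\partial_e^\nu u|\ge c,\qquad|\partial^\beta u|\le M\quad(\nu\le|\beta|\le r)\qquad\text{on }Q^* \tag{4.10}$$

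for one of these vectors $e$. Fix $e$.

By Taylor's formula, there is $M_1\ge M$ with the following property. If (4.10) holds and all derivatives of order less than $\nu$ are bounded by one at some point of $Q_0$, then they are bounded by $M_1$ at the origin. Let $\mathcal L$ be the class of nonnegative functions on $Q^*$ that satisfy (4.10) and $|\partial^\beta u(0)|\le M_1$ for $|\beta|<\nu$. This class is bounded in $W^{r,\infty}(Q^*)$, say by $A$. It suffices to show that $\mathcal L$ is tame.

Let $u\in\mathcal L$, and let $n$ be a large power of two. For a $1/n$-cube $Q\subset Q_0$, the function $u_Q=n^\nu u(z_Q+\cdot/n)$ again satisfies (4.10). Call $Q$ *selected* if $u_Q\in\mathcal L$. Otherwise $u_Q\in\mathcal K_{\nu-1}(C_n,1)$, by the choice of $M_1$.

Suppose that $Q$ is selected and $\tilde Q=Q+je/n\subset Q_0$ for an integer $j\ne0$. Taylor's formula in the direction $e$ gives

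$$u_{\tilde Q}\ge\frac{c}{\nu!}|j|^\nu-C|j|^{\nu-1}\ge A+2\quad\text{on }Q_0,\qquad\text{if }|j|\ge D, \tag{4.11}$$

where $D$ is an integer independent of $n$. Give two cubes the same color if they differ by an integer multiple of $De/n$. There are $O(n^{d-1})$ colors. By (4.11), each contains at most one selected cube.

Let $C_*\ge2$ be an additive constant that works for $\mathcal K_{\nu-1}(C_n,1)$, and put $\Phi(\varepsilon)=\operatorname{rk}_+(\mathcal L[\varepsilon]+C_*\varepsilon)$. We may assume that $(C_*+1)n^\nu\varepsilon\le1$. Let $p\in\mathcal L[\varepsilon]$ approximate $u$, and let $f_Q=n^\nu(p(z_Q+\cdot/n)+C_*\varepsilon)$.

If a color has no selected cube, apply the induction hypothesis on each of its cubes. If it has a selected cube $Q$, place a copy of $f_Q$ on each of its cubes. The sum of these copies needs at most $\Phi(n^\nu\varepsilon)$ generators. Nothing remains on $Q$. On every other cube $\tilde Q$ of that color, $f_Q\le A+1$ and (4.11) give

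$$1\le f_{\tilde Q}-f_Q\le C_n .$$

In the original coordinates, this remainder is a polynomial on each $\min\{h,1/n\}$-cube, so Lemma 3 applies. Collecting the generators for all cases, we find

$$\Phi(\varepsilon)\le Cn^{d-1}\Phi(n^\nu\varepsilon)+C_n\varepsilon^{-\gamma},$$

with $C$ independent of $n$. Now $\nu\gamma\ge4\gamma>2\kappa\ge d-1$. We can therefore choose $n$ with $Cn^{d-1}\le\frac12n^{\nu\gamma}$, and iteration gives $\Phi(\varepsilon)\lesssim\varepsilon^{-\gamma}$. □

It remains to allow functions that are arbitrarily flat.

**Proposition 11.** Assume (4.8). For every $M$ there is $C$ such that

$$\operatorname{rk}_+\big(\mathcal K(M)[\varepsilon]+C\varepsilon\big)\lesssim\varepsilon^{-\gamma}\log(2/\varepsilon),\qquad0<\varepsilon\le1 .$$

*Proof.* For an $\ell$-cube $Q$, put $u_Q=\ell^{-r}u(z_Q+\ell\,\cdot)$. Its derivatives of order $r$ are bounded by $M$. Choose $M_1$ as in the preceding proof, with $r$ in place of $\nu$. Starting from $Q_0$, subdivide a cube as long as $\ell>h$ and $|\partial^\beta u_Q(0)|\le M_1$ for all $|\beta|<r$.

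Taylor's formula on the parent shows that every resulting cube has $u_Q\in\mathcal K(M')$, with $M'$ fixed. If $\ell=h$, then $u\lesssim\varepsilon$ on $Q$. Thus $p+C\varepsilon\eqsim\varepsilon$ there, and Lemma 3 applies. If $\ell>h$, then $u_Q\in\mathcal K_{r-1}(M',1)$, and Lemmas 9 and 10 give $O((\ell^r/\varepsilon)^\gamma)$ generators.

To make the cone independent of $u$, take these generators for all dyadic cubes of side at least $h$. Since $r\gamma\ge d$, their number is at most a constant times

$$\sum_{h\le\ell\le1}\ell^{-d}(\ell^r/\varepsilon)^\gamma\lesssim\varepsilon^{-\gamma}\log(2/\varepsilon).\qquad\square$$

We can now prove (1.1).

**Theorem 12.** Let $d\ge1$ and $r\ge4$ be integers, and let $N\ge2$.

1. If $r<r_d$, then
$$N^{-r/d}\lesssim E_N(U^r)\lesssim(N/\log N)^{-r/d}.$$
2. If $r\ge r_d$, then for some $C=C(d)$ and every $\eta>0$,
$$N^{-r_d/d}(\log N)^{-C}\lesssim E_N(U^r)\lesssim N^{-r_d/d+\eta}.$$

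The upper bounds are attained by cones with at most $N$ nonnegative generators.

*Proof.* The lower bounds follow from Lemma 2 and Theorem 5, since a fixed multiple of $\mathcal Q$ lies in $U^r$ and $r_d/d=2/\kappa$.

For the upper bounds, let $\Theta(z)=(\sin^2\pi z_1,\dots,\sin^2\pi z_d)$. If $u\in U^r$, then $u\circ\Theta$ is nonnegative and bounded in $W^{r,\infty}(\mathbb R^d)$. After division by a fixed constant, its piecewise Taylor polynomial belongs to $\mathcal K(1)[\varepsilon]$. Apply Proposition 11, with $\gamma=d/r$ in the first case and $\gamma$ slightly larger than $\kappa/2$ in the second. Finally, transfer the generators to $\Omega$ by the bijection $\Theta:[0,1/2]^d\to\Omega$. □

**Remark 13.** Theorem 5 uses only quadratics. For $d\ge2$, the rate $N^{-r_d/d+o(1)}$ is therefore also exact for the polynomials of degree at most $k$ with $0\le u\le1$ on $\Omega$, for each fixed $k\ge2$. Further smoothness cannot overcome the barrier.

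## 5 An Application to Spline Wavelet Spaces

We return to bilateral constraints with constant bounds $\xi_0<\xi_1$, as in [8, Section 4], and work on the torus $\mathbb T^d$. Let $V_j$ be the multiresolution space of tensor-product B-splines of order $r$ and mesh $2^{-j}$. For $0\le s\le r-1$, put

$$\mathcal C=\{v\in H^s(\mathbb T^d)\mid\xi_0\le v\le\xi_1\}.$$

Proposition 11 applies to any accurate piecewise polynomial. The unknown can therefore stay in $V_j$, in either the single-scale or the wavelet basis. The new generators enter only through auxiliary variables.

**Corollary 14.** Let $r$ be an integer with $4\le r\le r_d$, and let $\eta>0$. There are polyhedra $\mathcal C_j\subset\mathcal C\cap V_j$ with the following properties.

1. With auxiliary variables, $\mathcal C_j$ is described by $O(j\dim V_j)$ inequalities if $r<r_d$, and by $O((\dim V_j)^{1+\eta})$ inequalities if $r=r_d$.
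2. For every $u\in\mathcal C\cap W^{r,\infty}$ there are $u_j\in\mathcal C_j$ with $\|u-u_j\|=O(2^{-jr})$ and $\|u-u_j\|_{H^s}=O(2^{-j(r-s)})$.
3. The sets $\mathcal C_j$ converge to $\mathcal C$ in the sense of Mosco in $H^s$.

*Proof.* Let $\Gamma_j$ be the cone from Proposition 11 for $M=1$, $k=d(r-1)$ and $\varepsilon=2^{-jr}$. Take $\gamma=d/r$ if $r<r_d$, and $\gamma$ slightly larger otherwise. Set

$$\mathcal C_j=\{v\in V_j\mid v-\xi_0\in\Gamma_j,\ \xi_1-v\in\Gamma_j\}.$$

The only inequalities are the sign conditions on the coefficients of the generators. This proves the first claim.

Let $p\in V_j$ be a standard quasi-interpolant of $u$, which satisfies both error bounds [16]. Apply Proposition 11 to small fixed multiples of $u-\xi_0$ and $\xi_1-u$. We get $p-\xi_0+e\in\Gamma_j$ and $\xi_1-p+e\in\Gamma_j$ for a positive number $e=O(2^{-jr})$. Following the rescaling in [11], put

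$$u_j=\xi_0+\theta(p-\xi_0+e),\qquad\theta=\frac{\xi_1-\xi_0}{\xi_1-\xi_0+2e}.$$

Then $\xi_1-u_j=\theta(\xi_1-p+e)$, so $u_j\in\mathcal C_j$. Moreover, $u_j-p=O(e)$ in both norms, which proves the second claim.

Finally, convolution with nonnegative mollifiers shows that smooth functions are dense in $\mathcal C$. The second claim then gives a strongly convergent sequence $u_j\in\mathcal C_j$ for every $u\in\mathcal C$. Weak accumulation points stay in $\mathcal C$, because $\mathcal C_j\subset\mathcal C$ and $\mathcal C$ is weakly closed. □

For $r>r_d$, Theorem 5 shows that a uniform error $O(2^{-jr})$ on $U^r$ requires at least $(\dim V_j)^{r/r_d-o(1)}$ inequalities, whichever spaces are used.

## 6 Conclusion

The second-order limit of coefficient bounds can be overcome with linear inequalities alone. In the uniform norm, an almost linear number of them preserves the order of approximation up to eight in two dimensions and up to six in three. No linear discretization has a better exponent.

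These results count inequalities. The constants in the construction are large, the generators are not local, and we make no claim about the sparsity or conditioning of the resulting programs. It remains open whether the logarithm below the threshold can be removed, what the exact barrier is in $L^2$ and $H^s$, and whether a practical scheme comes close to these orders.
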